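# Differentially Private Multivariate Statistics with Locally Rank-Deficient Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

A $p$-variate statistic with unit $L_2$-sensitivity can be released under $\mu$-Gaussian differential privacy (GDP) with mean squared error $p/\mu^2$. The rank-deficient Gaussian mechanism of Kim, Lee, Kwak and Jung (2022) lowers this to $d/\mu^2$ when all changes caused by one record lie in a fixed $d$-dimensional subspace. We determine how much of this gain survives when the subspace depends on the data.

Suppose that, at every data set, the changes caused by replacing up to $k$ records span at most $d\ge1$ dimensions. For $\mu\le1$, we show that the optimal error, in the worst case over such statistics, is
$$\mu^{-2}\max\{d,\ p\exp(-\mu^2k^2/p)\},$$
up to absolute constants in front and in the exponent. The upper bound comes from a Gaussian scale mixture that adapts to the data set at hand and needs no knowledge of $d$ or $k$.

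We also study $(\varepsilon,\delta)$-differential privacy with $\varepsilon\le1$ and $\delta\le\min\{1/2,\varepsilon/\sqrt d\}$. For $d=1$, the radius $k=1$ already gives an error free of $p$. For $d\ge2$, a construction from graphs of large girth forces an error of order $p/\varepsilon^2$ whenever $1\le k\le c\sqrt d/\varepsilon$. This radius is optimal up to factors logarithmic in $p/d$ and $1/\delta$.

## 1 Introduction

Summaries of personal data are often published as long vectors, and the noise that differential privacy (DP; Dwork et al., 2006) requires grows with their length. It is therefore useful to know when some directions can be left almost unperturbed. In this paper, we study this question when the directions that need protection vary from one data set to another.

Consider a statistic $\theta:\mathcal X^n\to\mathbb R^p$, and write $S\sim S'$ when two data sets differ in one record. We scale $\theta$ so that $\|\theta(S)-\theta(S')\|_2\le1$ for all $S\sim S'$. A randomized mechanism $M$ is judged by its $L_2$-cost
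$$L_2(M(S))=\mathbb E\|M(S)-\theta(S)\|_2^2 .$$
Under $\mu$-GDP (Dong et al., 2022), isotropic Gaussian noise has cost $p/\mu^2$. Kim et al. (2022, Theorem 3) showed that it is enough to add noise within the span of the sensitivity space $\mathcal S_\theta=\{\theta(S)-\theta(S'):S\sim S'\}$. Their rank-deficient Gaussian mechanism has cost $d_\theta/\mu^2$, where $d_\theta=\dim\operatorname{span}(\mathcal S_\theta)$.

The set $\mathcal S_\theta$ pools the changes over all data sets. For a nonlinear statistic, such as a thresholded table or a shape-constrained fit, it can span $\mathbb R^p$ although only a few directions are in play near the observed data. Let the *local rank* $d_k(S)$ be the dimension spanned by the changes that result from replacing at most $k$ records of $S$. One would like to replace $d_\theta$ by $d_k(S)$ in the cost. However, noise confined to a data-dependent subspace discloses information about that subspace. We ask how large the radius $k$ must be for the replacement to be possible.

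In Section 2, we construct a *locally rank-deficient mechanism* $M_{\rm loc}$. For $\mu\le1$ it is $\mu$-GDP for every statistic, and for every $S$ and $k$,
$$L_2(M_{\rm loc}(S))\le \frac{C}{\mu^2}\max\big\{1,\ d_k(S),\ p\,e^{-c\mu^2k^2/p}\big\}.$$
Throughout, $c$ and $C$ denote positive absolute constants. In Section 3, we show that no mechanism improves on this in the worst case, apart from the two constants. A bound on the local rank at radius $\sqrt p/\mu$ saves at most a constant factor, even when the rank is one. When $p/d$ is large, the radius at which local rank $d$ becomes as useful as global rank $d$ is of order $\sqrt{p\log(p/d)}/\mu$.

In Section 4, we ask whether the need for a large radius is special to GDP. Under $(\varepsilon,\delta)$-DP, statistics with $d_1(S)\le1$ for all $S$ can be released with a cost free of $p$. This fails at rank two: for $\varepsilon\le10^{-3}$ and $\delta\le\varepsilon/2$, we construct a statistic with $d_1(S)\le2$ for all $S$ that requires cost $cp/\varepsilon^2$. For general $d\ge2$ and small $\delta$, the critical radius is $\sqrt d/\varepsilon$ up to logarithmic factors.

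Several lines of earlier work are related. Noise adapted to the global sensitivity space is studied by Awan and Slavković (2021) and Nikolov and Tang (2024). Wei et al. (2026) study the optimality of Gaussian noise among additive mechanisms in high dimension. The closest precursor of our mechanism is the smooth sensitivity of Nissim et al. (2007), which adapts the *magnitude* of the noise to the data. We apply their exponential smoothing to projection matrices, in order to adapt its *directions*. The use of a log-normal random scale with smooth sensitivity is due to Bun and Steinke (2019), who treat univariate noise under concentrated DP. Gaussian noise with a data-dependent covariance is used for mean estimation under $(\varepsilon,\delta)$-DP by Brown et al. (2021). Singhal and Steinke (2021) and Dagan et al. (2024) exploit low-dimensional structure in the records, whereas we assume nothing about the records.

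Another approach is to release the local subspace by a stability test (Dwork and Lei, 2009; Thakurta and Smith, 2013). Used directly, this gives $(\varepsilon,\delta)$-DP rather than GDP. It also needs about $\log(1/\delta)/\varepsilon$ consecutive radii with the same local rank, which the pigeonhole principle guarantees only for $k$ of order $d\log(1/\delta)/\varepsilon$. To our knowledge, the optimal dependence of the cost on the local rank and its radius has not been determined before.

Our GDP lower bound uses the mutual information argument of Bun and Steinke (2016); what is new is that this bound is attained for all statistics. The $(\varepsilon,\delta)$-DP lower bound borrows graphs of large girth and their mod 2 homology covers from coarse geometry (Willett, 2011; Arzhantseva et al., 2012). Its last step is a fingerprinting argument in the spirit of Bun et al. (2014) and Dwork et al. (2015).

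Section 1.1 gives the definitions, and Section 5 discusses limitations. All proofs are in the Appendix.

### 1.1 Privacy criteria and local rank

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. A *test* is a measurable function $\psi$ with values in $[0,1]$. A mechanism $M$ is $\mu$-GDP if, for all tests and all $S\sim S'$,
$$\Phi^{-1}\big(\mathbb E\psi(M(S'))\big)\le\Phi^{-1}\big(\mathbb E\psi(M(S))\big)+\mu .$$
It is $(\varepsilon,\delta)$-DP if instead $\mathbb E\psi(M(S'))\le e^\varepsilon\,\mathbb E\psi(M(S))+\delta$. We write $\operatorname{dist}(S,S')$ for the number of records in which $S$ and $S'$ differ.

**Definition 1.** For an integer $k\ge0$, let
$$V_k(S)=\operatorname{span}\{\theta(S')-\theta(S):\operatorname{dist}(S,S')\le k\}.$$
The *local rank of $\theta$ at $S$ with radius $k$* is $d_k(S)=\dim V_k(S)$.

The local rank is nondecreasing in $k$, with $d_0(S)=0$ and $d_n(S)=d_\theta$.

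**Example 1.** Let $N_1(S),\dots,N_p(S)$ be a frequency table with $p\ge2$. Suppress its small cells by setting $\theta_i(S)=(N_i(S)-\tau)_+/\sqrt2$, for an integer $1\le\tau<n$. Then $d_\theta=p$, so the rank-deficient Gaussian mechanism gains nothing. But only cells with $N_i(S)>\tau-k$ can change within radius $k$. Hence $d_k(S)\le n/(\tau-k)$ for $k<\tau$, whatever the value of $p$.

Let $\Theta(p,d,k)$ be the class of $p$-variate statistics, over all sample spaces and sample sizes, that have $L_2$-sensitivity at most one and satisfy $d_k(S)\le d$ for all $S$. We study
$$\mathcal R_\mu(p,d,k)=\sup_{\theta\in\Theta(p,d,k)}\ \inf_{M\ \mu\text{-GDP}}\ \sup_S L_2(M(S)),$$
and its analogue $\mathcal R_{\varepsilon,\delta}(p,d,k)$ under $(\varepsilon,\delta)$-DP. The mechanism may be tailored to $\theta$, and need not be additive or unbiased.

## 2 Localizing rank-deficient Gaussian mechanisms

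In this section, we replace the projection matrix of the rank-deficient Gaussian mechanism by a matrix that varies slowly with the data. We then choose its rate of variation privately.

### 2.1 Smoothed projections

Let $P_t(S)$ be the orthogonal projection onto $V_t(S)$. For $\beta>0$, define
$$Q_\beta(S)=\sum_{t\ge1}e^{-\beta t}\{P_t(S)-P_{t-1}(S)\}=(1-e^{-\beta})\sum_{t\ge1}e^{-\beta t}P_t(S).\tag{1}$$
A direction that first appears at radius $t$ receives the weight $e^{-\beta t}$. Below, $A\preceq B$ means that $B-A$ is nonnegative definite.

**Lemma 1.** *Let $S\sim S'$ and $v=\theta(S')-\theta(S)$.*

*(i) $Q_\beta(S)\preceq e^\beta Q_\beta(S')$.*

*(ii) $vv^\top\preceq e^\beta Q_\beta(S)$.*

*(iii) The eigenvalues of $Q_\beta(S)$ lie in $[0,1]$. For each $k\ge0$, at most $d_k(S)$ of them exceed $e^{-\beta(k+1)}$.*

Two Gaussian distributions with different covariance matrices do not satisfy the GDP inequality in both directions for any finite $\mu$. We therefore randomize the scale of the data-dependent part of the noise.

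**Definition 2.** For $\nu,s\in(0,1]$ and $\eta>0$, let
$$M_{\nu,s,\eta}(S)=\theta(S)+\nu^{-1}\big\{\eta I_p+e^{sW}Q_{s\nu}(S)\big\}^{1/2}G,\tag{2}$$
where $G\sim N_p(0,I_p)$ and $W$ is the absolute value of an independent standard normal variable. The value of $W$ is not released.

A change of covariance contributes a quadratic form in $G$ to the privacy loss. A shift of $W$ absorbs the heavy upper tail of this form. What remains is the lower tail of a nonnegative quadratic form, which is sub-Gaussian.

The term $\eta I_p$ is deliberately left unscaled. It hides the small eigenvalues of $Q_{s\nu}(S)$ unless $W$ is very large. This lets $s$ exceed $p^{-1/2}$, which is what produces a decay in $k^2$ rather than in $k$.

### 2.2 Locally rank-deficient mechanism

A constant statistic needs no noise, so assume that $\theta$ is not constant. Put $\nu=\mu/70$ and
$$g(t)=p\exp\Big(-\frac{\nu^2t^2}{16p}\Big),\qquad \kappa(S)=\max\{t\in\mathbb Z_{\ge0}:d_t(S)\le g(t)\}.$$
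The maximum exists because $d_0(S)=0$, $d_t(S)\ge1$ for $t\ge n$, and $g(t)\to0$.

**Definition 3.** The *locally rank-deficient mechanism* $M_{\rm loc}$ draws $T=\nu\kappa(S)+Z$ with $Z\sim N(0,1)$, sets
$$s=\min\{1,\max(p^{-1/2},T/p)\},\qquad\eta=e^{-ps^2/4},$$
and returns $M_{\nu,s,\eta}(S)$, computed with fresh randomness.

**Theorem 2.** *Let $0<\mu\le1$. For every statistic with $L_2$-sensitivity at most one, $M_{\rm loc}$ is $\mu$-GDP. For every data set $S$ and every integer $k\ge0$,*
$$L_2(M_{\rm loc}(S))\le\frac{22}{\nu^2}\max\Big\{1,\ d_k(S),\ p\exp\Big(-\frac{\nu^2k^2}{16p}\Big)\Big\},\qquad\nu=\mu/70 .$$

The privacy guarantee needs no assumption on local ranks. The cost at $S$ is small whenever the local rank is small at $S$, even if it equals $p$ elsewhere.

## 3 Optimality under $\mu$-GDP

We now show that the dependence on $k$ in Theorem 2 is the right one. The hard statistic reports the value on which a large majority of the records agree, weighted by the size of that majority.

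Let $\mathcal X=[-p^{-1/2},p^{-1/2}]^p$, $a=\lceil\sqrt p/(2\mu)\rceil$ and $n=2k+2a$. With $N_x(S)$ the number of records equal to $x$, define
$$\theta(S)=\sum_{x\in\mathcal X}\big(N_x(S)-2k-a\big)_+\,x.\tag{3}$$

**Theorem 3.** *Let $0<\mu\le1$ and $k\ge0$. The statistic (3) belongs to $\Theta(p,1,k)$, and every $\mu$-GDP mechanism $M$ for it satisfies*
$$\sup_SL_2(M(S))\ge\frac1{2\pi e^9}\cdot\frac p{\mu^2}\,e^{-8\mu^2k^2/p}.$$

Together, the two theorems determine the worst-case cost.

**Corollary 4.** *For all $0<\mu\le1$, $1\le d\le p$ and $k\ge0$,*
$$\frac c{\mu^2}\max\{d,\ pe^{-8\mu^2k^2/p}\}\ \le\ \mathcal R_\mu(p,d,k)\ \le\ \frac C{\mu^2}\max\{d,\ pe^{-c\mu^2k^2/p}\}.$$

For $k\le\sqrt p/\mu$, the ordinary Gaussian mechanism is thus optimal over $\Theta(p,d,k)$ up to a constant factor. No post-processing, including James–Stein shrinkage, changes this. For $k\ge C\sqrt{p\log(p/d)}/\mu$, the cost is of order $d/\mu^2$, as if the subspace were public. Conversely, $\mathcal R_\mu(p,d,k)\le Ad/\mu^2$ forces
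$$k^2\ge \frac{p}{8\mu^2}\log\frac{cp}{Ad},$$
so the logarithm in the radius is necessary.

## 4 Comparison between GDP and $(\varepsilon,\delta)$-DP

In this section, $0<\varepsilon\le1$ and $0<\delta\le1/2$. Under $(\varepsilon,\delta)$-DP, very large values of $W$ can be charged to $\delta$. The mechanism (2) can then be run with $s=d^{-1/2}$, and a much smaller radius suffices.

**Theorem 5.** *Let $1\le d\le p$ and*
$$k\ge\frac{120}\varepsilon\Big\{\sqrt{d\log(1/\delta)}\,\log(ep/d)+\log(1/\delta)\Big\}.$$
*Set $\nu=\varepsilon/\{30\sqrt{\log(1/\delta)}\}$, $s=d^{-1/2}$ and $\eta=d/p$. For every $\theta\in\Theta(p,d,k)$, the mechanism $M_{\nu,s,\eta}$ is $(\varepsilon,\delta)$-DP and has cost at most $7d/\nu^2$. Hence $\mathcal R_{\varepsilon,\delta}(p,d,k)\le Cd\log(1/\delta)/\varepsilon^2$.*

For rank one, which includes the statistic (3), the smallest nontrivial radius is enough.

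**Proposition 6.** *For every $p$,*
$$\mathcal R_{\varepsilon,\delta}(p,1,1)\le\{1+\log(1/\delta)/\varepsilon\}^2+2/\varepsilon^2 .$$

The proof shows that such a statistic factors through a rooted tree. The mechanism retreats a random distance toward the root, to a point that neighboring data sets have in common.

Proposition 6 might suggest that bounded local rank at radius one always gives a cost free of $p$. The next theorem shows that this is false from rank two on.

**Theorem 7.** *Let $2\le d\le p$, $\delta\le\varepsilon/\sqrt d$ and $1\le k\le\sqrt d/(1400\varepsilon)$. There is a statistic $\theta\in\Theta(p,d,k)$, with a finite sample space and $n\le C(p+1)^{d+1/2}/\varepsilon$, for which every $(\varepsilon,\delta)$-DP mechanism satisfies*
$$\sup_SL_2(M(S))\ge c\,p/\varepsilon^2 .$$

We describe the construction for $d=2$. Releasing a vertex of the cube $\{0,1\}^p$ is hard, but all $p$ directions are available at each vertex. We replace the graph of the cube by a finite covering graph with no short cycles, and let a data set encode a position on it. This graph is locally a tree, so every data set near a valid encoding can be decoded to a position in a Lipschitz way.

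The statistic is held constant near the vertices, so it varies along only one edge at a time. A second direction is used to shrink it to zero far from the valid encodings. Unlike a rooted tree, the graph has no preferred direction of retreat, and it inherits the difficulty of the cube. For larger $d$, one record is allowed to move $\lfloor d/2\rfloor$ such positions at once.

Theorems 5 and 7 place the critical radius at $\sqrt d/\varepsilon$ for $d\ge2$, up to logarithmic factors. The critical radius is therefore governed by the ambient dimension under GDP, and by the local rank under $(\varepsilon,\delta)$-DP.

## 5 Discussion

We have shown that the gain from rank-deficiency extends to data-dependent subspaces, provided that the rank stays small over a large enough neighborhood. We have also identified the size of that neighborhood.

These results concern orders of magnitude. The constants are large and have not been optimized. As with smooth sensitivity, evaluating (1) may be expensive, and we make no claim of computational efficiency. The lower bounds hold for the worst statistic in a class, and a particular statistic, such as that of Example 1, may admit a better tailored mechanism.

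Two questions remain open under $(\varepsilon,\delta)$-DP. The first is to close the logarithmic gaps between Theorems 5 and 7. The second concerns the sample size in Theorem 7, which is polynomial in $p$ only for bounded $d$. We do not know whether the radius $\sqrt d/\varepsilon$ is still necessary when $d$ grows and $n$ is polynomial in $p$.

## Appendix A. Technical tools for Gaussian scale mixtures

**Proof of Lemma 1.** If $\operatorname{dist}(S,S'')\le t$, then both $\theta(S'')-\theta(S')$ and $\theta(S)-\theta(S')$ lie in $V_{t+1}(S')$. Thus
$$V_t(S)\subset V_{t+1}(S').\tag{4}$$
So $P_t(S)\preceq P_{t+1}(S')$, and the second expression in (1) gives (i). The first expression in (1) is a spectral decomposition, which gives (iii). It also gives $vv^\top\preceq P_1(S)\preceq e^\beta Q_\beta(S)$, which is (ii). ∎

We prove privacy by moving continuously from $S$ to a neighbor $S'$ and bounding the rate at which the power of a test changes. Fix $\nu,s\in(0,1]$ and $\eta>0$, and put $\beta=s\nu$. For $u\in[0,1]$, let
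$$\theta_u=(1-u)\theta(S)+u\theta(S'),\qquad Q^u=(1-u)Q_\beta(S)+uQ_\beta(S'),$$
$$Y_u=\theta_u+\nu^{-1}(\eta I_p+e^{sW}Q^u)^{1/2}G .$$

**Lemma A.1.** *For each $u$ there are functions $N,R_+,R_-$ of $(W,G)$ such that every test $\psi$ satisfies*
$$\pm\frac d{du}\mathbb E\psi(Y_u)\le\nu\,\mathbb E\big[\psi(Y_u)\,(2W\pm N+R_\pm)\big].\tag{5}$$
*Given $W$, the variable $N$ is centered normal with variance at most $3$. Moreover $R_\pm\le2ps$, and for all $\lambda\ge0$ and integers $k\ge0$,*
$$\mathbb E[e^{\lambda R_\pm}\mid W]\le e^{4\lambda^2F_k},\qquad F_k=s^2\min\big\{p,\ d_k(S)+p\eta^{-2}e^{-2s(\nu k-W)}\big\}.\tag{6}$$

*Proof.* Condition on $W=w$. Write $\Sigma=\eta I_p+e^{sw}Q^u$ and $\pi(u,w)=\mathbb E[\psi(Y_u)\mid W=w]$. Define
$$b=\Sigma^{-1/2}\{\theta(S')-\theta(S)\},\quad A=e^{sw}\Sigma^{-1/2}(Q^1-Q^0)\Sigma^{-1/2},\quad B=se^{sw}\Sigma^{-1/2}Q^u\Sigma^{-1/2}.$$
Differentiating the Gaussian density in its mean and covariance gives
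$$\partial_u\pi=\mathbb E\big[\psi(Y_u)\{\nu b^\top G+\tfrac12(G^\top AG-\operatorname{tr}A)\}\mid W=w\big],$$
$$\partial_w\pi=\mathbb E\big[\psi(Y_u)\,\tfrac12(G^\top BG-\operatorname{tr}B)\mid W=w\big].$$

Lemma 1(ii), applied at both $S$ and $S'$, gives $vv^\top\preceq e^\beta Q^u\preceq e^\beta\Sigma$. Hence $\|b\|_2^2\le e^\beta\le3$.

By Lemma 1(i), each of $\pm(Q^1-Q^0)$ is at most $(e^\beta-1)Q^0$ and at most $(e^\beta-1)Q^1$. It is therefore at most $2\beta Q^u$, and so $\pm A\preceq2\nu B$. Also $0\preceq B\preceq sI_p$. In particular, both partial derivatives are bounded by a constant depending only on $p$, which justifies differentiation under the integral sign below.

Put $C_\pm=B\mp A/(2\nu)$, so that $0\preceq C_\pm\preceq2B$. Set
$$N=b^\top G,\qquad R_\pm=\operatorname{tr}C_\pm-G^\top C_\pm G .$$
Since $\pm A=2\nu(B-C_\pm)$,
$$\pm\partial_u\pi=2\nu\,\partial_w\pi+\nu\,\mathbb E[\psi(Y_u)(\pm N+R_\pm)\mid W=w].$$
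Integration by parts against the density of $W$ gives
$$\int_0^\infty2\varphi(w)\,\partial_w\pi\,dw=-2\varphi(0)\pi(u,0)+\mathbb E[W\psi(Y_u)]\le\mathbb E[W\psi(Y_u)].$$
This proves (5). Clearly $R_\pm\le\operatorname{tr}C_\pm\le2ps$.

Let $c_i\ge0$ be the eigenvalues of $C_\pm$. The inequality $\log(1+x)\ge x-x^2/2$ for $x\ge0$ gives the standard bound
$$\mathbb E[e^{\lambda R_\pm}\mid W]=\prod_ie^{\lambda c_i}(1+2\lambda c_i)^{-1/2}\le e^{\lambda^2\sum_ic_i^2}\le e^{4\lambda^2\operatorname{tr}(B^2)} .$$
The eigenvalues of $B$ are $se^{sw}x/(\eta+e^{sw}x)$, where $x$ runs over the eigenvalues of $Q^u$. Since $Q^u\preceq e^\beta Q_\beta(S)$, Lemma 1(iii) shows that at most $d_k(S)$ of these $x$ exceed $e^{-\beta k}$. Thus $\operatorname{tr}(B^2)\le F_k$. ∎

For $0<\alpha\le1/2$, let $J(\alpha)=\alpha\sqrt{2\log(1/\alpha)}$, and put $J(0)=0$. This function is increasing on $[0,1/2]$.

**Lemma A.2.** *Let $U$ be a random variable in $[0,1]$ with mean $\alpha\in(0,1/2]$.*

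*(i) If $\mathbb Ee^{\lambda X}\le e^{\sigma^2\lambda^2/2}$ for all $\lambda\ge0$, then $\mathbb E[UX]\le\sigma J(\alpha)$.*

*(ii) If $X$ is the absolute value of a standard normal variable, then $\mathbb E[UX]\le\sqrt2J(\alpha)$.*

*(iii) $J(\alpha)\le2.1\,\varphi(\Phi^{-1}(\alpha))$.*

*Proof.* Jensen's inequality gives $\exp(\lambda\mathbb E[UX]/\alpha)\le\mathbb Ee^{\lambda X}/\alpha$. Optimizing over $\lambda$ proves (i). For (ii), use the same inequality with $\mathbb Ee^{\lambda X}\le2e^{\lambda^2/2}$ and $\log(2/\alpha)\le2\log(1/\alpha)$.

For (iii), write $\alpha=\Phi(-x)$ with $x\ge0$. The normal hazard rate $h(x)=\varphi(x)/\Phi(-x)$ is increasing, with $h(x)\ge x$ and $h(0)^2=2/\pi$. Therefore
$$\log(1/\alpha)=\log2+\int_0^xh\le\Big(\frac\pi2\log2+1\Big)h(x)^2\le2.1\,h(x)^2 .$$
It follows that $J(\alpha)\le\sqrt{4.2}\,\varphi(x)$. ∎

## Appendix B. Proofs for Section 2

**Proof of Theorem 2.**

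*Privacy.* Let $S\sim S'$. If $\kappa(S)=t\ge1$, then (4) gives
$$d_{t-1}(S')\le d_t(S)\le g(t)\le g(t-1).$$
By symmetry, $|\kappa(S)-\kappa(S')|\le1$. We shall prove a bound that is symmetric in $S$ and $S'$, so we may assume that $\kappa:=\kappa(S)\ge\kappa(S')$.

Let $\kappa_u=(1-u)\kappa(S)+u\kappa(S')$ and $T=\nu\kappa_u+Z$. Compute $s$ and $\eta$ from $T$ as in Definition 3, and then $Y_u$ as in Appendix A. For a test $\psi$, let $\pi(u)=\mathbb E\psi(Y_u)$. Differentiating the density of $T$, and applying Lemma A.1 at each fixed value of $T$, gives
$$\pm\pi'(u)\le\nu\,\mathbb E\big[\psi(Y_u)(|Z|+2W\pm N+R_\pm)\big].\tag{7}$$

Consider the event
$$\mathcal E=\{s=p^{-1/2}\}\cup\{|Z|+W\le ps/2\},$$
which depends only on $(Z,W)$. We claim that $F_\kappa\le25$ on $\mathcal E$.

If $s=p^{-1/2}$, then $F_\kappa\le1$. Otherwise $ps\le T\le\nu\kappa+|Z|$, and so $\nu\kappa-W\ge ps/2$ on $\mathcal E$. With $x=ps^2$, this gives
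$$d_\kappa(S)\le g(\kappa)\le pe^{-x/64},\qquad\eta^{-2}e^{-2s(\nu\kappa-W)}\le e^{-x/2}.$$
Hence $F_\kappa\le xe^{-x/64}+xe^{-x/2}\le66/e<25$, as claimed.

By (6), $\mathbb E\exp(\lambda R_\pm1_{\mathcal E})\le e^{100\lambda^2}$ for $\lambda\ge0$. Off $\mathcal E$, we have $R_\pm\le2ps\le4(|Z|+W)$. The factor multiplying $\psi(Y_u)$ in (7) is therefore at most
$$5|Z|+6W\pm N+R_\pm1_{\mathcal E}.$$
If $0<\pi(u)\le1/2$, Lemma A.2 gives
$$|\pi'(u)|\le\nu\big(11\sqrt2+\sqrt3+\sqrt{200}\big)J(\pi(u))\le70\nu\,\varphi\big(\Phi^{-1}(\pi(u))\big).$$
If $1/2<\pi(u)<1$, the same final bound follows by considering $1-\psi$.

Each $Y_u$ has an everywhere positive density. So either $\pi$ is identically $0$ or $1$, or it stays in $(0,1)$. In the latter case $|(\Phi^{-1}\circ\pi)'|\le70\nu=\mu$. Integrating over $u\in[0,1]$ proves $\mu$-GDP.

*Cost.* Let $\kappa=\kappa(S)$. Since $W$ is independent of $s\le1$ and $\mathbb Ee^W<3$,
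$$\nu^2L_2(M_{\rm loc}(S))\le\mathbb E\big[p\eta+3\operatorname{tr}Q_{s\nu}(S)\big].\tag{8}$$
Put $s_0=\min\{1,\nu\kappa/(2p)\}$ and
$$\bar g=pe^{-ps_0^2/4}=\max\{g(\kappa),\,pe^{-p/4}\}.$$

On the event $Z\ge-\nu\kappa/2$ we have $s\ge s_0$. Then $p\eta\le\bar g$, and Lemma 1(iii) gives
$$\operatorname{tr}Q_{s\nu}(S)\le d_\kappa(S)+pe^{-s\nu\kappa}\le g(\kappa)+pe^{-2ps_0^2}\le2\bar g .$$
The complementary event has probability at most $e^{-\nu^2\kappa^2/8}\le\bar g/p$, and the integrand in (8) never exceeds $4p$. Thus (8) is at most $11\bar g$.

We have $pe^{-p/4}\le4/e<2$. If $g(\kappa)>pe^{-p/4}$, then $\nu\kappa<2p$, and so $g(\kappa)\le e^{5/16}g(\kappa+1)$. In either case $\bar g\le2\max\{1,g(\kappa+1)\}$.

Finally, $g(\kappa+1)\le g(k)$ for $k\le\kappa$, while $g(\kappa+1)<d_{\kappa+1}(S)\le d_k(S)$ for $k>\kappa$. This gives the stated bound. ∎

## Appendix C. Proofs for Section 3

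We use two facts about GDP (Dong et al., 2022). First, a $\mu$-GDP mechanism satisfies the GDP inequality with parameter $j\mu$ for data sets at distance $j$. Second, by Blackwell's theorem, two distributions satisfying the inequality with parameter $\mu'$ are a common post-processing of $N(0,1)$ and $N(\mu',1)$. Their Kullback–Leibler divergence is therefore at most $\mu'^2/2$.

**Proof of Theorem 3.** Call $x$ *active* in $S$ if $N_x(S)>2k+a$. Suppose that $x$ is active in $S_1$ and that $x'\ne x$ is active in $S_2$. Then $N_x(S_2)\le a-1$, so $\operatorname{dist}(S_1,S_2)\ge2k+2$. Thus at most one value is active in any ball of radius $k$, and in any pair of neighbors. Since $\|x\|_2\le1$ on $\mathcal X$, it follows that $\theta\in\Theta(p,1,k)$.

Let $X$ be uniform on $\mathcal X$ and $S=(X,\dots,X)$, so that $\theta(S)=aX$. Put $\hat X=M(S)/a$. Any two data sets are at distance at most $n$, so the mutual information satisfies $I(X;\hat X)\le n^2\mu^2/2$.

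The differential entropy of $X$ is $\operatorname{Ent}(X)=\frac p2\log(4/p)$. The Gaussian distribution maximizes entropy for a given second moment, so
$$\frac p2\log\frac4p-\frac{n^2\mu^2}2\le\operatorname{Ent}(X\mid\hat X)\le\operatorname{Ent}(X-\hat X)\le\frac p2\log\frac{2\pi e\,\mathbb E\|X-\hat X\|_2^2}p .$$
Hence
$$\sup_SL_2(M(S))\ge\frac{2a^2}{\pi e}\,e^{-n^2\mu^2/p}.$$
Since $\sqrt p/\mu\ge1$, we have $\sqrt p/(2\mu)\le a\le\sqrt p/\mu$. Together with $n^2\le8k^2+8a^2$, this gives the result. ∎

**Proof of Corollary 4.** The upper bound follows from Theorem 2, and the second term of the lower bound from Theorem 3. For the first term, apply Theorem 3 with $(p,k)$ replaced by $(d,0)$, and append $p-d$ zero coordinates. The resulting statistic lies in $\Theta(p,d,k)$ for every $k$. ∎

## Appendix D. Proofs and technical details for Section 4

### D.1 Proof of Theorem 5

The assumption on $k$ says that
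$$\nu k\ge4\sqrt d\log(ep/d)+4\sqrt{\log(1/\delta)} .$$
On the event $\mathcal E=\{W\le\nu k/2\}$, we have $F_k\le1+(p/d)^3e^{-s\nu k}\le2$. Since $\log(2p)\le d\log(ep/d)$, we also have
$$2ps\,\mathbb P(\mathcal E^c)\le2pe^{-\nu^2k^2/8}\le\delta .$$

Let $\pi(u)=\mathbb E\psi(Y_u)$ and $\alpha=\min\{\pi(u),1-\pi(u)\}$. Lemmas A.1 and A.2, applied to $\psi$ or to $1-\psi$, give
$$|\pi'(u)|\le\nu\{(2\sqrt2+\sqrt3+4)J(\alpha)+\delta\}.$$
Considering $\alpha\ge\delta$ and $\alpha<\delta$ separately shows that $J(\alpha)\le\sqrt{2\log(1/\delta)}\,\{\pi(u)+\delta\}$. By the choice of $\nu$,
$$\pi'(u)\le\tfrac\varepsilon2\{\pi(u)+\delta\}.$$
Hence $\pi(1)\le e^{\varepsilon/2}\pi(0)+(e^{\varepsilon/2}-1)\delta$, which implies $(\varepsilon,\delta)$-DP.

As in (8), the cost is at most $\nu^{-2}\{d+3(d+pe^{-s\nu k})\}\le7d/\nu^2$. ∎

### D.2 Proof of Proposition 6

Let $\theta\in\Theta(p,1,1)$. Let $\mathcal F$ be the free product of all one-dimensional subspaces of $\mathbb R^p$, each regarded as an additive group. Write $[v]\in\mathcal F$ for the element given by a vector $v$, with $[0]$ the identity. By the normal form theorem for free products, each element of $\mathcal F$ is uniquely a *reduced word* $[v_1]\cdots[v_j]$, in which the $v_i$ are nonzero and no two consecutive ones are parallel.

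Fix a data set $S_0$. For a walk $S_0\sim S_1\sim\dots\sim S_j=S$, define
$$\omega(S)=[\theta(S_1)-\theta(S_0)]\cdots[\theta(S_j)-\theta(S_{j-1})].$$
We check that this does not depend on the walk. Two consecutive increments both lie in $V_1(S_i)$, which has dimension at most one. Their product is therefore $[\theta(S_{i+1})-\theta(S_{i-1})]$. So $\omega(S)$ is unchanged when consecutive changes of different records are swapped, or when consecutive changes of the same record are merged. These moves turn any walk into the one that changes each record at most once, in increasing order.

Let $c_S$ be the unit-speed polygonal curve that starts at $\theta(S_0)$ and follows the vectors of the reduced word of $\omega(S)$. It ends at $\theta(S)$. Let $\lambda(S)$ be its length, and extend $c_S$ to $\mathbb R$ by making it constant beyond both ends.

If $S\sim S'$, then $\omega(S')=\omega(S)[v]$ with $\|v\|_2\le1$. A nonzero $v$ either is appended as a new letter, or is added to a parallel last letter, which is deleted if it becomes zero. In each case $|\lambda(S)-\lambda(S')|\le1$, and $c_S=c_{S'}$ on $(-\infty,\lambda(S)-1]$.

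The mechanism releases $c_S(\tau_S)$, where
$$\tau_S=\lambda(S)-1-\log(1/\delta)/\varepsilon+\xi$$
and $\xi$ is Laplace with scale $1/\varepsilon$. For any test $\psi$,
$$\mathbb E\psi(c_S(\tau_S))\le\mathbb E\psi(c_{S'}(\tau_S))+\mathbb P(\tau_S>\lambda(S)-1)\le e^\varepsilon\,\mathbb E\psi(c_{S'}(\tau_{S'}))+\delta/2 .$$
Since $c_S$ is 1-Lipschitz, the cost is at most $\mathbb E(\tau_S-\lambda(S))^2$, which is the stated bound. ∎

### D.3 Proof of Theorem 7

We begin with a covering graph of the cube, and a way to encode the vertices of a graph as data sets.

**Lemma D.1.** *For integers $q,L\ge2$, there are a finite group $\Gamma$ generated by involutions $\sigma_1,\dots,\sigma_q$ and a map $f:\Gamma\to\{0,1\}^q$ with the following properties.*

*(i) The graph $H$ with edges $\{v,v\sigma_i\}$ has no cycle of length at most $L$.*

*(ii) The vectors $f(v)$ and $f(v\sigma_i)$ differ exactly in coordinate $i$.*

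*Proof.* Consider the words of length at most $L$ in the letters $1,\dots,q$ that have no two equal consecutive letters. Let $\tau_i$ delete the first letter of a word if that letter is $i$. Otherwise let it prepend $i$ if the length allows, and fix the word if it does not. Each $\tau_i$ is an involution. A product of between $1$ and $L$ of them, with no two consecutive factors equal, moves the empty word.

Let $\Gamma$ be generated by the pairs $\sigma_i=(\tau_i,e_i)$, where $e_i$ is the $i$th unit vector of $(\mathbb Z/2)^q$. Let $f$ be the second component. Both properties follow. ∎

**Lemma D.2.** *Let $K$ be a finite connected graph with maximum degree $\Delta\ge1$ and graph distance $D_K$, and let $R\ge1$ be an integer. Put $n=500\Delta^2R$. There are a finite set $\mathcal X$ and nonempty sets $\mathcal C_z\subset\mathcal X^n$, one for each vertex $z$, with the following properties.*

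*(i) For adjacent $z,z'$, some bijection $\mathcal C_z\to\mathcal C_{z'}$ maps every data set to a neighbor.*

*(ii) For all $z,z'$, $\operatorname{dist}(\mathcal C_z,\mathcal C_{z'})\ge\frac12\min\{D_K(z,z'),R\}$.*

*Proof.* We first color the edges with $n$ colors so that every simple path with $j\le R$ edges has at least $j/2$ colors. Under a uniformly random coloring, a path fails only if more than $j/2$ of its edges repeat an earlier color. This has probability at most
$$2^j(R/n)^{j/2}\le(4e\Delta)^{-j}.$$

We use the Lovász local lemma (Alon and Spencer, 2016). It states that finitely many events can all be avoided if they have weights $x_A\in[0,1)$ with $\mathbb P(A)\le x_A\prod_B(1-x_B)$, where $B$ runs over the other events that share an underlying independent variable with $A$.

Give the failure of a path with $j$ edges the weight $x_j=(4\Delta)^{-j}$. Such a path shares an edge with at most $ji\Delta^i$ paths of $i$ edges, and
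$$\prod_{i\ge1}(1-x_i)^{ji\Delta^i}\ge\exp\Big(-2j\sum_{i\ge1}i4^{-i}\Big)\ge e^{-j}.$$
So the required coloring exists.

Let $\mathcal X$ be the set of subsets of the edges of $K$. Identify an edge set $F$ with the data set whose $i$th record is the set of edges of $F$ with color $i$. Fix a vertex $o$. Let $\mathcal C_z$ consist of the edge sets whose odd-degree vertices form the symmetric difference $\{o\}\triangle\{z\}$. It is nonempty because $K$ is connected.

The map $F\mapsto F\triangle\{zz'\}$ proves (i). For (ii), take $F\in\mathcal C_z$ and $F'\in\mathcal C_{z'}$ with $z\ne z'$. The odd-degree vertices of $F\triangle F'$ are $z$ and $z'$, so it contains a simple path between them. That path has at least $\frac12\min\{D_K(z,z'),R\}$ colors, and the two data sets differ in each of the corresponding records. ∎

**The construction.** Set
$$m=\lfloor d/2\rfloor,\qquad q=\lfloor p/m\rfloor,\qquad r=\lceil\sqrt q\rceil,\qquad\ell=\lfloor\sqrt m/(32\varepsilon)\rfloor .$$
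Then $q,r\ge2$ and $mq\ge p/2$. Since $m\ge d/3$, the assumption on $k$ gives $\ell\ge25k$, and hence also $\ell\ge\sqrt m/(64\varepsilon)$.

Take $H$ and $f$ from Lemma D.1 with $L=40r$. Regard the edges of $H$ as intervals of length one, and let $D$ be the resulting path metric. Every ball of radius $8r$ is a tree, and $D$ agrees on it with the tree metric. Indeed, two different simple paths of length at most $16r$ with the same ends would create a cycle of length at most $32r$.

Extend $f$ along each edge by making it constant on the first and last quarters and linear on the middle half. Then $f$ is 2-Lipschitz, takes values in $[0,1]^q$, and satisfies $\|f\|_2\le r$.

Divide each edge of $H$ into $\ell$ equal steps, and let $V$ be the set of division points, including the original vertices. Let $K$ be the graph on $V^m$ in which distinct $z,z'$ are adjacent if $D(z_j,z_j')\le1/\ell$ for every $j$. Its degree is less than $(q+1)^m$. Apply Lemma D.2 to $K$ with $R=5r\ell$. Since $r\ell\le\sqrt p/(16\varepsilon)$, the sample size satisfies the stated bound.

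**Lemma D.3.** *For each $j\le m$ there is a statistic $\vartheta_j:\mathcal X^n\to\mathbb R^q$ that equals $f(z_j)$ on each $\mathcal C_z$, has $L_2$-sensitivity at most $14/\ell$, and has $d_k(S)\le2$ for all $S$.*

*Proof.* For $v\in V$, put
$$h_S(v)=\frac2\ell\operatorname{dist}\Big(S,\bigcup_{z:\,z_j=v}\mathcal C_z\Big),\qquad\rho(S)=\min_{v\in V}h_S(v),$$
and fix a minimizer $v_S$. Since $D_K(z,z')\ge\ell D(z_j,z'_j)$, Lemma D.2(ii) and the triangle inequality give
$$h_S(v)+h_S(v')\ge\min\{D(v,v'),5r\},\qquad|h_S(v)-h_{S'}(v)|\le\frac2\ell\operatorname{dist}(S,S').\tag{9}$$

*Step 1: decoding a position.* Suppose that $\rho(S)<r$. By (9), the set $U_S=\{v:h_S(v)\le2\rho(S)\}$ lies within distance $3r$ of $v_S$. For $x\in H$, define
$$\Psi_S(x)=\max_{v\in U_S}\{D(x,v)-3h_S(v)\}.$$

Call a function $D(\cdot,y)+\text{const}$ a *cone* with apex $y$. On a metric tree, the maximum of two cones is a cone whose apex lies between the two apexes. This is clear if one cone dominates the other. Otherwise they are equal at a point $y$ between the apexes, and their maximum is the cone with apex $y$. The reason is that, for every $x$, the point $y$ lies on the path from $x$ to at least one of the two apexes.

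By induction, there is a point $\gamma(S)$ within distance $3r$ of $v_S$ such that
$$\Psi_S(x)=\Psi_S(\gamma(S))+D(x,\gamma(S))\quad\text{whenever }D(x,v_S)\le8r.\tag{10}$$
If $S\in\mathcal C_z$, then $\rho(S)=0$ and $U_S=\{z_j\}$, so $\gamma(S)=z_j$.

*Step 2: the decoding is Lipschitz.* Suppose that $\rho(S),\rho(S')<r$ and $t=\operatorname{dist}(S,S')\le\ell$. We claim that
$$D(\gamma(S),\gamma(S'))\le6t/\ell.\tag{11}$$

We first show that $D(x,v)-3h_{S'}(v)\le\Psi_{S'}(x)$ for all $v\in U_S$ and all $x$. This is immediate if $v\in U_{S'}$. Otherwise $h_{S'}(v)>2\rho(S')$. Also $h_{S'}(v)+\rho(S')<3r+2<5r$, so (9) gives $D(v,v_{S'})\le h_{S'}(v)+\rho(S')$. Therefore
$$D(x,v)-3h_{S'}(v)\le D(x,v_{S'})+\rho(S')-2h_{S'}(v)\le D(x,v_{S'})-3\rho(S')\le\Psi_{S'}(x).$$
By (9) and symmetry, it follows that $|\Psi_S-\Psi_{S'}|\le6t/\ell$ everywhere.

Next, (9) gives $D(v_S,v_{S'})\le2r+2\le4r$. So (10) applies to $S$ at the point $\gamma'=\gamma(S')$, and to $S'$ at the point $\gamma=\gamma(S)$. Thus
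$$2D(\gamma,\gamma')=\{\Psi_S(\gamma')-\Psi_{S'}(\gamma')\}+\{\Psi_{S'}(\gamma)-\Psi_S(\gamma)\}\le12t/\ell,$$
which is (11).

*Step 3: the statistic.* Let
$$\vartheta_j(S)=\{1-\rho(S)/r\}\,f(\gamma(S))\quad\text{if }\rho(S)<r,$$
and $\vartheta_j(S)=0$ otherwise. This equals $f(z_j)$ on $\mathcal C_z$.

Between neighbors, $(1-\rho/r)_+$ changes by at most $2/(r\ell)$. When $\gamma$ is defined at both, $f(\gamma)$ changes by at most $12/\ell$. Since $\|f\|_2\le r$, the sensitivity is at most $14/\ell$.

By (11), the decoded positions of the data sets in a ball of radius $k$ form a set of diameter at most $12k/\ell<1/2$. If this set meets the open middle half of an edge $vv'$, then $f$ maps it into the segment from $f(v)$ to $f(v')$. If it does not, it lies within $1/4$ of a single vertex, and $f$ is constant on it. In both cases the values of $\vartheta_j$ on the ball lie in a linear space of dimension at most two. ∎

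Define
$$\theta(S)=\frac\ell{14\sqrt m}\big(\vartheta_1(S),\dots,\vartheta_m(S),0,\dots,0\big)\in\mathbb R^p .$$
By Lemma D.3, $\theta\in\Theta(p,d,k)$.

**The lower bound.** Let $M$ be $(\varepsilon,\delta)$-DP. Given $z\in V^m$, run $M$ on a uniformly random element of $\mathcal C_z$, multiply the output by $14\sqrt m/\ell$, and truncate each coordinate to $[0,1]$. Write $A(z)=(y_1,\dots,y_m)$ for the resulting $q$-dimensional blocks. By Lemma D.2(i), $A$ satisfies the $(\varepsilon,\delta)$-DP inequality for adjacent vertices of $K$. Truncation does not increase the error, so for every $z$,
$$\sup_SL_2(M(S))\ge\frac{\ell^2}{196m}\sum_j\mathbb E\|y_j-f(z_j)\|_2^2.\tag{12}$$

We choose $z$ at random. For each $j$, draw independently and uniformly
$$v_j\in\Gamma,\qquad i_j\in\{1,\dots,q\},\qquad t_j\in\{0,\dots,\ell-1\},\qquad a_j,b_j\in\{0,1\}.$$
Place $z_j$ at $a_j(t_j+b_j)$ steps from $v_j$ along the edge to $v_j\sigma_{i_j}$. Define
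$$\xi_j=\big|(y_j-f(v_j))_{i_j}\big|,\qquad\alpha_j=q^{-1}\,\mathbb E\big[\|y_j-f(z_j)\|_1\mid a_j=0\big].$$

Let $e_j(t)$ be the mean of $\xi_j$ when $z_j$ is instead placed at $t$ steps, with all other variables drawn as before. For $t=0$ and $t=\ell$, the point $z_j$ is uniform on $\Gamma$ and independent of $i_j$. By Lemma D.1(ii), $e_j(0)=\alpha_j$ and $e_j(\ell)=1-\alpha_j$. Hence the variable $X=\sum_ja_j(2b_j-1)\xi_j$ satisfies
$$\mathbb EX=\frac1{4\ell}\sum_j\sum_{t=0}^{\ell-1}\{e_j(t+1)-e_j(t)\}=\frac1{4\ell}\sum_j(1-2\alpha_j).\tag{13}$$

Let $z^0$ be the point obtained by using $a_jt_j$ steps for every $j$. It is equal or adjacent to $z$. Let $X^0$ be given by the same formula as $X$, with $A(z)$ replaced by $A(z^0)$. The signs $2b_j-1$ are independent of all other variables in $X^0$, so $\mathbb EX^0=0$ and $\mathbb E|X^0|\le\sqrt m$.

Condition on the variables that define $z$, and apply the privacy inequality to the positive and negative parts of $X/m$. After averaging, this gives
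$$\mathbb EX\le\mathbb EX^0+(e^\varepsilon-1)\,\mathbb E|X^0|+2\delta m\le4\varepsilon\sqrt m,$$
where we used $\varepsilon\le1$ and $\delta\le\varepsilon/\sqrt m$. By (13) and the choice of $\ell$,
$$\frac1m\sum_j(1-2\alpha_j)\le\frac{16\ell\varepsilon}{\sqrt m}\le\frac12 .$$

The average of the $\alpha_j$ is therefore at least $1/4$. Since $\mathbb P(a_j=0)=1/2$, Jensen's inequality gives
$$\sum_j\mathbb E\|y_j-f(z_j)\|_2^2\ge\frac q2\sum_j\alpha_j^2\ge\frac{mq}{32}.$$
Averaging (12) over $z$, we conclude that
$$\sup_SL_2(M(S))\ge\frac{\ell^2q}{6272}\ge\frac{c\,p}{\varepsilon^2}.\qquad∎$$
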